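\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E_n}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\bf\Large Spectral Convergence on the Minimum Spanning Tree with Second Neighbors, with Application to Noisy Functional Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Graph-based semi-supervised methods are usually analyzed on graphs whose degree grows with the sample size. For noisy functional data, Tan, Jian and Zang compute with the union of a $k$-nearest-neighbor graph and the minimum spanning tree, a graph that their theory does not cover. We determine how large $k$ must be for this graph to recover the spectral geometry of the data. Suppose that $n$ points are drawn from a smooth positive density on a smooth closed connected manifold of dimension $d\ge2$, and that their distances are known to within $n^{-1/d-\beta}$ for some $\beta>0$. Then $k=2$ suffices, and it is even enough to give a second neighbor to a fixed positive fraction of randomly chosen points. The first $n^c$ eigenpairs of a normalized graph Laplacian approximate those of a weighted Laplacian of the Fermat metric with error $n^{-c}$. Eigenvalues converge up to a universal factor, and eigenvectors converge uniformly over the sample. The exponent $c>0$ is small and not explicit. No weighted spanning tree is spectrally consistent, so $k=1$ fails. As consequences, we obtain a polynomial rate for a spectral estimator of the Fermat distance and, under the cluster assumption and a sufficiently dense design, an exponential-type error bound for classifying noisy curves.
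\end{abstract}

\section{Introduction}

Unlabeled observations enter most geometric learning methods through an adjacency graph. Shortest paths in the graph estimate geodesic or Fermat distances \citep{GJS}. Eigenvectors of its Laplacian provide coordinates and features for semi-supervised classification \citep{BN,CL}. Storage and computation grow with the number of edges, so one wants to know how sparse the graph can be.

\citet{TJZ} meet this question when classifying astronomical spectra, which they model as noisy curves on a $d$-dimensional manifold. A sparse $k$-nearest-neighbor ($k$-NN) graph may be disconnected, and they repair it by adding the minimum spanning tree (MST). Their theorems, however, concern the complete graph, as do those of \citet{TZ}. They remark that a suitably growing $k$ could also be treated.

Growth of $k$ is the standard requirement. Sample Fermat distances are preserved when $k$ is a large multiple of $\log n$ \citep{GJS,LMM}. The limit of $k$-NN Laplacians was identified by \citet{THJ}, and spectral rates for $k\gg\log n$ were proved by \citet{CG}. Uniform convergence of eigenvectors \citep{DWW,CGL} and spectral convergence of Fermat Laplacians \citep{GLMM} also use diverging degrees. At bounded average degree, the closest result we know is that of \citet{AV}. They obtain optimal spectral rates on the giant component of a supercritical fixed-radius graph, for uniform Poisson points in a Euclidean domain. For graph distances at bounded degree, see \citet{Aldous} and \citet{DGM}.

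These results do not apply to the union of the MST with a small $k$-NN graph, and neither ingredient works alone. The $2$-NN graph has order $n$ components, and simulations indicate that in the plane it has no giant component \citep{HM}. The MST has no cycles, and its edges depend on distant observations through critical percolation. We show that the union nevertheless behaves like the manifold. For smooth closed connected manifolds with $d\ge2$, smooth positive densities, and distance errors polynomially smaller than $n^{-1/d}$, our results are as follows.
\begin{itemize}
\item Let each point select a random number of neighbors with fixed mean $k$. For every $k>1$, the eigenvalues and eigenvectors of the graph Laplacian converge at a polynomial rate, the eigenvectors in the maximum norm (Theorem~\ref{th1}). For $k=2$ the graph has fewer than $2n$ edges.
\item The threshold is exact. At $k=1$ the graph is a tree, and no spanning tree is spectrally consistent, whatever its edge weights (Theorem~\ref{th2}).
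\item The unweighted graph and the $n$ nearest-neighbor distances determine the Fermat distance, up to a universal factor, at a polynomial rate (Theorem~\ref{th3}). With $J\ge n^{5/(2d)+5\beta}$ observations per curve, the resulting classifier has an exponential-type error bound within clusters (Theorem~\ref{th4}).
\end{itemize}

Two observations drive the proof. First, second-neighbor edges strictly lower the threshold of continuum percolation. This makes the union connected locally. Second, the MST edges that depend on distant observations are few, by counting, and harmonic functions carry little energy on any sparse set of edges. Hence no estimate on critical percolation is needed.

The differential inequality behind the first observation follows \citet{AG}; see \citet{FPR} for continuum versions. The counting argument is familiar from minimal spanning forests \citep{AS,Alex}. Combining a Meyers estimate with a variance inequality goes back to \citet{NS} and \citet{GO}, and coarse-grained Meyers estimates on percolation clusters are due to \citet{AD}.

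Section~\ref{s2} describes the model and the limiting operator, and Section~\ref{s3} defines the estimators. The theorems are stated in Section~\ref{s4} and discussed in Section~\ref{s5}. All proofs are in the Supplementary Material that follows.

\section{Model and Methodology}\label{s2}

\subsection{Model and Data}
Let $X_1,\dots,X_n$ be independent random functions with density $f$ on a $d$-dimensional manifold $\M\subset L^2([0,1])$. The first $n_\ell<n$ carry labels $Y_i\in\{0,1\}$, the labeled pairs being independent and identically distributed, and $\eta(x)=P(Y=1\mid X=x)$. We observe
\[
\tilde X_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad j=1,\dots,J .
\]
Smoothing each curve gives $\hat X_i$ and the dissimilarities $D_{ij}=\|\hat X_i-\hat X_j\|_{L^2}$. Our main theorem uses only the following property of $D$, so its errors may be dependent or even adversarial.

\begin{defi}[Accurate dissimilarities]
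For $\beta>0$, a symmetric nonnegative array $D$ is $\beta$-accurate if $\max_{i,j}\big|D_{ij}-\|X_i-X_j\|_{L^2}\big|\le n^{-1/d-\beta}$.
\end{defi}

\subsection{Fermat Distance and Fermat Laplacian}
For $\alpha\ge0$, the Fermat distance $d_\alpha(x,y)$ is the infimum of $\int f^{(1-\alpha)/d}\,ds$ over paths in $\M$ from $x$ to $y$. For $\alpha\ge1$ this is the distance of \citet{TJZ} without their percolation constant. Put
\[
\rho=f^{1-2\alpha/d},\qquad \Delta_\alpha\Phi=-\rho^{-1}\operatorname{div}\big(f^{1-2/d}\nabla\Phi\big).
\]
This is the weighted Laplacian of the Riemannian metric that induces $d_\alpha$, with reference measure $\rho\,dx$. Operators of this kind are studied by \citet{GLMM}. If $d=2$ or $\alpha=0$, it is the Laplace--Beltrami operator of that metric. Let $0=\lambda_1<\lambda_2\le\cdots$ be its eigenvalues, with eigenfunctions $\Phi_1,\Phi_2,\dots$ orthonormal in $L^2(\rho)$.

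\section{Estimation}\label{s3}

\subsection{The Sparse Graph}
Fix a real number $k\ge1$. Independently of each other and of the data, give the points quotas $k_i\in\{\lfloor k\rfloor,\lceil k\rceil\}$ with mean $k$. Order the pairs by $D$, breaking ties arbitrarily. The graph $G_n$ consists of the MST and the edges from each $i$ to its $k_i$ nearest neighbors. For integer $k$ it is the sparse graph of \citet{TJZ}. First-neighbor edges belong to the MST, so $G_n$ has fewer than $\sum_ik_i$ edges and equals the MST when $k=1$.

\subsection{Spectral Estimation}
Let $r_i=\max(1/n,\min_{j\ne i}D_{ij})$, let $\omega_d$ be the volume of the unit ball in $\R^d$, and set
\[
m_i=\frac{(n\omega_dr_i^d)^{2\alpha/d}}{\Gamma(1+2\alpha/d)},\qquad
(\hat\Delta u)_i=\frac{n^{2/d}}{m_i}\sum_{j:\,\{i,j\}\in G_n}(u_i-u_j).
\]
For $\alpha=0$ this is the ordinary unweighted graph Laplacian, rescaled. The matrix $\hat\Delta$ is self-adjoint for $\langle u,w\rangle_m=n^{-1}\sum_im_iu_iw_i$. Let $\hat\lambda_1\le\dots\le\hat\lambda_n$ be its eigenvalues and $v_1,\dots,v_n$ any corresponding orthonormal eigenvectors.

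\subsection{Fermat Distance Estimation and Classification}
Given an integer $N$, put $t=N^{-1/d}$ and form the diffusion map $\Psi_i=(e^{-t\hat\lambda_l/2}v_l(i))_{l\le N}$. Let $q_{ij}$ be the cosine of the angle between $\Psi_i$ and $\Psi_j$. Link $i$ and $j$ when $1/4\le q_{ij}\le3/4$, with length $2(-t\log q_{ij})^{1/2}$, and let $\hat d$ be the resulting shortest-path distance.

To classify an unlabeled curve we use the rule of \citet{TJZ}. Its $K$ nearest labeled curves in $\hat d$ vote with weights proportional to $\exp(-\hat d/\sigma)$. We write $\hat Y_i$ for the predicted label.

\section{Theoretical Results}\label{s4}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the fixed model and on $k,\alpha,\beta$.

\paragraph{Assumption A}
\begin{itemize}
\item[(A1)] $\M$ is a smoothly embedded compact connected manifold without boundary, of dimension $d\ge2$. The density $f$ is smooth and positive.
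\item[(A2)] The function $\eta$ is continuous, and $|\eta-1/2|>\epsilon_0>0$ on a set $\mathcal U\subset\M$, the union of the clusters.
\end{itemize}
Assumption (A2) is needed only for classification.

\begin{theo}\label{th1}
Assume (A1), and fix $k>1$, $\alpha\ge0$ and $\beta>0$. There are $a\in(0,\infty)$, depending only on $d$ and $k$, and $c>0$ such that the following holds for large $n$ with probability at least $1-\exp(-n^c)$. For every $\beta$-accurate $D$ and every $j\le n^c$,
\[
|\hat\lambda_j-a\lambda_j|\le n^{-c},\qquad \max_{i\le n}|v_j(i)-\tilde\Phi_j(X_i)|\le n^{-c},
\]
where $\tilde\Phi_j$ is a function of unit $L^2(\rho)$ norm in $\operatorname{span}\{\Phi_l:|\lambda_l-\lambda_j|\le n^{-c}\}$.
\end{theo}

The proof occupies Sections~\ref{sA}--\ref{sC}. For fixed $j$ and large $n$, the function $\tilde\Phi_j$ is an eigenfunction with eigenvalue $\lambda_j$. The bound covers every observation, with no restriction to a giant component. The factor $a$ is an effective conductivity, and it affects neither eigenvectors nor ratios of eigenvalues.

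\begin{theo}\label{th2}
Assume (A1) and let $D$ be $\beta$-accurate. In the definition of $\hat\Delta$, replace $G_n$ by any spanning tree and multiply its edges by any positive conductances, both possibly depending on the data. Almost surely, there is no infinite sequence of sample sizes along which, for every fixed $j$, both $\hat\lambda_j\to\lambda_j$ and the maximum-norm distance from $v_j$ to the $\lambda_j$-eigenspace tends to zero.
\end{theo}

The conductances absorb any normalizing factor. Thus $G_n$ is spectrally consistent in the sense of Theorem~\ref{th1} if and only if $k>1$. Because that theorem controls polynomially many eigenvectors uniformly, it also recovers the metric.

\begin{theo}\label{th3}
In the setting of Theorem~\ref{th1}, let $N=\lfloor n^{c'}\rfloor$ with $c'>0$ sufficiently small. There is $c>0$ such that, for large $n$, with probability at least $1-\exp(-n^c)$ and for every $\beta$-accurate $D$,
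\[
\max_{i,j}\big|\hat d(i,j)-a^{-1/2}d_\alpha(X_i,X_j)\big|\le n^{-c}.
\]
\end{theo}

We now return to discretely observed curves.

\paragraph{Assumption B}
\begin{itemize}
\item[(B1)] $T_{ij}=j/J$, and $J\ge n^{5/(2d)+5\beta}$ for some $\beta>0$.
\item[(B2)] The curves are twice continuously differentiable, with uniformly bounded second derivatives.
\item[(B3)] The errors are independent, centered and uniformly sub-Gaussian, and are independent of the curves and labels.
\item[(B4)] $\hat X_i$ is the ridged local linear estimator used by \citet{TJZ}, with ridge $J^{-2}$ and bandwidth $b\asymp J^{-1/5}$. Its kernel is a continuously differentiable symmetric density supported on $[-1,1]$.
\end{itemize}
The complete-graph theory of \citet{TJZ} needs $J$ to exceed $n^{5/(2d)}$ by a logarithmic factor. Assumption (B1) replaces that factor by an arbitrarily small power of $n$.

\begin{theo}\label{th4}
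Assume (A1), (A2) and (B1)--(B4), and fix $k>1$ and $\alpha\ge0$. The conclusions of Theorems~\ref{th1} and~\ref{th3} hold for $D_{ij}=\|\hat X_i-\hat X_j\|_{L^2}$. If $N$ is as in Theorem~\ref{th3}, $K\asymp n_\ell/\log n_\ell$, and $\sigma>0$ is fixed, then for large $n_\ell$ and every unlabeled index $i$,
\[
P\big(\hat Y_i\ne\one\{\eta(X_i)>1/2\},\ X_i\in\mathcal U\big)\le\exp(-cn_\ell/\log n_\ell)+\exp(-n^c).
\]
\end{theo}

The left side bounds the excess risk within clusters. Theorems~\ref{th2}--\ref{th4} are proved in Section~\ref{sD}.

\section{Discussion}\label{s5}

Under our assumptions, adding the MST lowers the number of neighbors needed for spectral recovery on the whole sample to any fixed average above one. Several questions remain. Our exponent comes from Gehring's lemma and is much weaker than the rates of \citet{AV} for fixed-radius graphs. The theorems are asymptotic and do not say that $k=2$ is the best choice at a given sample size. They do not cover reconstruction errors comparable to the spacing $n^{-1/d}$. Finally, Theorem~\ref{th3} passes through the spectrum, and we prove no rate for shortest paths in $G_n$ itself. A shortest path might concentrate on the exceptional MST edges that the energy ignores.

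\appendix
\bigskip
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Local Connectivity}\label{sA}

From now until Section~\ref{sD}, $k>1$ and $\bar k=\lceil k\rceil\ge2$. Thus a quota equals $\bar k$ with positive probability. Let $\omega$ be a homogeneous Poisson process with independent quotas. Its pairwise distances are almost surely distinct. As in \citet{Aldous}, we consider edges whose presence can be verified locally.

\begin{defi}[Certified pairs]
A pair $\{u,v\}\subset\omega$ is neighbor-certified in a region $B$ if $v$ is among the $k_u$ nearest neighbors of $u$ and the closed ball $B(u,|u-v|)$ lies in $B$. It is cut-certified in $B$ if it is the shortest pair between some finite $S\subset\omega$ and $\omega\setminus S$, and the closed $|u-v|$-neighborhood of $S$ lies in $B$. In either case it is certified in $B$.
\end{defi}

Certification depends only on $\omega\cap B$. A cut-certified pair belongs to the MST of every finite configuration that agrees with $\omega$ in $B$.

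\begin{lem}\label{count}
Let $\omega$ be a finite configuration in a flat torus whose MST has no edge longer than $r$, and suppose $\omega\not\subset B$. A forest on $\omega\cap B$ containing all pairs cut-certified in $B$ has at most $\#\{x\in\omega\cap B:\dist(x,B^c)\le r\}$ other edges.
\end{lem}
\begin{proof}
Let $S$ be a component of the graph of cut-certified pairs on $\omega\cap B$. The shortest pair leaving $S$ is an MST edge, so its length is at most $r$. If $\dist(S,B^c)>r$, this pair would be cut-certified, which is impossible. Hence the stated number bounds the number of components. Each further edge of a forest merges two components.
\end{proof}

The Gilbert graph joins points at distance at most $1$. Let $\lambda_c\in(0,\infty)$ be its critical intensity in $\R^d$. We use two facts \citep[Lemma 10.2 and Proposition 10.13]{Pen}.
\begin{itemize}
\item[(F1)] Below $\lambda_c$, the probability that a cluster meeting the unit ball has diameter at least $q$ is at most $Ce^{-cq}$.
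\item[(F2)] Above $\lambda_c$, with probability at least $1-Ce^{-cq}$, the Gilbert graph in a cube of side $4q$ has a component coming within distance $1$ of every face, and no other component has sup-norm diameter above $q$.
\end{itemize}

Partition $\R^d$ into cubic cells of diameter $1$, and switch each cell on independently with probability $s$. Fix bounded Borel sets $A_1,A_2\subset Z\subset\Lambda$. Two points $u,v\in\omega\cap\Lambda$ form a \emph{short step} if $|u-v|\le1$. They form a \emph{long step} if $|u-v|\le2$, the point $u\notin Z$ has quota $\bar k$ and lies in a cell that is on, and $v$ is one of the two nearest neighbors of $u$ in $\omega$. Steps are undirected. Let $E$ be the event that a path of steps joins $\omega\cap A_1$ to $\omega\cap A_2$, and let $\Theta(\lambda,s)$ be its probability at intensity $\lambda$. Let $n_Z$ be the number of cells within distance $2$ of $Z$.

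\begin{lem}\label{enh}
There is $\delta\in(0,\lambda_c/2)$, depending only on $d$ and $k$, such that
$\Theta(\lambda_c-\delta,1)\ge e^{-n_Z}\,\Theta(\lambda_c+\delta,0)$.
\end{lem}
\begin{proof}
Take $\lambda\in[\lambda_c/2,2\lambda_c]$ and $s\in[1/4,3/4]$. Call a point pivotal if $E$ holds but fails after its deletion. Call a cell pivotal if its switch decides $E$. Deleting a point destroys no step between other points, so a pivotal point lies on every connecting path. On a path with the fewest steps, nonconsecutive points are more than $1$ apart. Hence a cell contains at most two pivotal points. The Russo formulas give
\[
\partial_s\Theta=\sum_QP(Q\text{ is pivotal}),\qquad
\lambda\,\partial_\lambda\Theta\le2\sum_QP(Q\text{ contains a pivotal point}).
\]
Cells within distance $2$ of $Z$ contribute at most $n_Z\Theta$ to the last sum.

Suppose another cell $Q$ contains a pivotal point $x$. Switch off, one at a time, the cells within distance $4$ of $Q$. If $E$ fails at some stage, we have reached a configuration in which one of these cells is pivotal. Otherwise $x$ is still pivotal at the end, and the points of $B(x,2)$ neither belong to nor affect any long step.

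In that case, delete nonpivotal points of $B(x,2)$ one at a time until none remains. The point $x$ survives, since $E$ is increasing in $\omega\cap B(x,2)$. All surviving points of this ball lie on a connecting path $\dots,p_{-1},p_0=x,p_1,\dots$ with the fewest steps. The points $p_{\pm2}$ exist and lie in $B(x,2)$, because $\dist(x,Z)>2$. The two nearest neighbors of $x$ are therefore $p_{\pm1}$, and the third is some $p_j\in B(x,2)$ with $|j|\ge2$, say $j\ge2$. Delete $p_1$. Then $E$ fails, $Q$ contains at most two points, and $p_j$ is the second neighbor of $x$. Once the points of $Q$ are given quota $\bar k$, switching $Q$ on restores $E$. So $Q$ is pivotal.

These modifications have bounded probabilistic cost. Only boundedly many switches and at most two quotas are changed. For the deletions, Mecke's formula gives
\[
\mathbb E\sum_{S\subset\omega\cap U}\one\{\omega\setminus S\in F\}=e^{\lambda|U|}P(F)
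\]
for any event $F$, where $U$ is the $2$-neighborhood of $Q$. Summing over $Q$ yields $\partial_\lambda\Theta\le C_1(\partial_s\Theta+n_Z\Theta)$ with $C_1=C_1(d,k)$.

Choose $\delta\le1/(4C_1)$. Along $(\lambda,s)=(\lambda_c+\delta-2\delta t,\,1/4+t/2)$, $0\le t\le1$, we have $d\Theta/dt\ge-n_Z\Theta$. Integrate, and use monotonicity in $s$.
\end{proof}

At intensity one, let $\mathcal A(z,R)$ be the following event, which depends only on $\omega\cap B(z,6R)$:
\begin{itemize}
\item[(i)] every open ball of radius $(\log R)/2$ centered in $B(z,5R)$ contains more than $\bar k$ points, and $B(z,6R)$ contains at most $2\omega_d(6R)^d$ points;
\item[(ii)] any two points of $\omega\cap B(z,R)$ are joined by pairs certified in $B(z,4R)$.
\end{itemize}
The open ball having an MST edge or a neighbor edge as diameter contains fewer than $\bar k$ points. So (i) forces such an edge to have length at most $\log R$ if it has an endpoint in $B(z,4R)$.

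\begin{prop}\label{conn}
$P(\mathcal A(z,R)^c)\le\exp\{-c(\log R)^{4/3}\}$ for large $R$.
\end{prop}
\begin{proof}
Poisson tail bounds handle (i), since $d\ge2$. Certification is scale invariant, so we prove (ii) with $z=0$ at intensity $\lambda_c-\delta$. We make repeated attempts in disjoint shells, as in proofs of local uniqueness for percolation \citep[Chapter 7]{Gri}.

\emph{Step 1: realizing steps by certified pairs.} Put $r=(\log R)^{2/3}$ and $q=(\log R)^2$. Outside an event of the permitted probability, no ball of radius $r/2$ centered in $B(0,3R)$ is empty, and by (F1) no Gilbert cluster meeting $B(0,3R)$ has diameter above $q$. Call this event $\mathcal N$.

Prim's algorithm, started at a point, repeatedly adds the shortest pair leaving its current tree. Such a pair has an empty diametral ball. On $\mathcal N$ it therefore has length at most $r$, and is cut-certified in $B(0,4R)$, as long as the tree lies in $B(0,2R)$. The algorithm also exhausts a Gilbert cluster before leaving it. So on $\mathcal N$ the ends of every short or long step in $B(0,3R)$ are joined by pairs certified in $B(0,4R)$.

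\emph{Step 2: one attempt.} Condition on $\omega\cap B(0,R)$ and fix two of its points $x,y$. Put $t_j=R+j\sqrt R$. In attempt $j$, for $0\le j<\lfloor\sqrt R\rfloor$, reveal $B(0,t_j)$. Run Prim's algorithm from $x$ and from $y$ until each run first adds a point outside this ball, and call these points $x'$ and $y'$. Abort if a pair longer than $r$ is needed.

Each new vertex is found by growing a neighborhood of the current tree until it hits a point. The revealed region is thus a stopping set, and conditionally on it the remaining process is Poisson \citep{Zuy}. The region consists of $B(0,t_j)$ and balls $B(u,r_u)$ with $|u|\le t_j$ and $r_u\le r$. Neither $x'$ nor $y'$ is interior to any of these balls. With $\nu=x'/|x'|$ we have $\langle x'-u,\nu\rangle>0$, and hence
\[
|x'+t\nu-u|^2\ge r_u^2+t^2\qquad(t\ge0).
\]
It follows that the balls of radius $1/(12r)$ centered at $x'+i\nu/2$, $1\le i\le\lceil2r\rceil+10$, are unrevealed. Construct the same chain at $y'$. Let $Z$ be the union of the two chains, let $A_1,A_2$ be their first balls, and put
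\[
\Sigma=\{v:t_j+r+2<|v|<t_{j+1}-2\},\qquad\Lambda=\Sigma\cup Z .
\]
With all switches on, $E$ depends only on the unrevealed part of $B(0,t_{j+1})$. Its conditional probability is therefore $\Theta(\lambda_c-\delta,1)$. On $E\cap\mathcal N$, the points $x$ and $y$ are joined by certified pairs.

\emph{Step 3: the probability of success.} We have $n_Z\le Cr$, so by Lemma~\ref{enh} it remains to bound $\Theta(\lambda_c+\delta,0)$ from below. All balls of both chains are occupied with probability at least $\exp(-Cr\log r)$.

By (F2), a cube of side $q^2$ is crossed between two given opposite faces with probability at least $1/2$. Cover the unit layer along the first face by at most $Cq^{2d}$ balls of radius $1/4$. For one of these balls, a crossing starts in it with probability at least $cq^{-2d}$. Move the cube rigidly so that this ball is centered at the last center of the chain at $x'$ and the crossing direction is $\nu$. The cube then lies in $\Sigma$. Do the same at $y'$. By Harris' inequality, both chains are occupied and both crossings occur with probability $R^{-o(1)}$. The far ends of the crossings are at distance at least $q^2/2$ from $\partial\Sigma$.

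Except with probability $e^{-cq}$, (F2) holds for all cubes of side $4q$ centered in $q\Z^d\cap B(0,3R)$. Then the crossing components of cubes with adjacent centers intersect. Moreover, each far end belongs to the crossing component of the cube with the nearest center. Spherical shells are connected because $d\ge2$, so the two far ends are joined inside $\Sigma$.

Each attempt that is not aborted thus succeeds with conditional probability at least $R^{-1/4}$. Earlier attempts are determined by $\omega\cap B(0,t_j)$, and no attempt is aborted on $\mathcal N$. Summing over $x$ and $y$, the probability that $\mathcal N$ holds and (ii) fails is at most $CR^{2d}\exp(-R^{1/4}/2)$.
\end{proof}

\section{Harmonic Coordinates on a Torus}\label{sB}

Let $L$ be a large power of two, and let $\omega$ have intensity one on the torus $[-L/2,L/2)^d$. Let $G$ be the union of its MST and its neighbor edges. For an arbitrarily oriented pair $e=(x,y)$, let $\xi_e$ be the shortest displacement from $x$ to $y$ and let $o_e$ be the midpoint. Write $\nabla_ew=w(y)-w(x)$ and $\bar w_e=\{w(x)+w(y)\}/2$, so that
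\begin{equation}\label{prod}
\nabla_e(uw)=\bar u_e\nabla_ew+\bar w_e\nabla_eu .
\end{equation}
For a lattice point $z$, let $\pi z$ be the nearest point of $\omega$.

For $p\in\R^d$, the corrector $\chi_p$ minimizes $\sum_{e\in G}(p\cdot\xi_e+\nabla_e\chi)^2$ subject to $\sum_z\chi(\pi z)=0$. It is linear in $p$. Put $j_p(e)=p\cdot\xi_e+\nabla_e\chi_p$ for every pair $e$. Then
\begin{equation}\label{harm}
\sum_{e\in G}j_p(e)\nabla_ew=0\quad\text{for every }w:\omega\to\R .
\end{equation}
Fix a smooth radial probability density $\psi$ supported in $B(0,1/8)$, and put $\psi^L=\psi(\cdot/L)$.

\begin{prop}\label{cell}
There are $\kappa\in(0,1)$ and numbers $a_L\in[c,C]$, all determined by $d$ and $k$, with the following property. With probability at least $1-L^{-\kappa}$, no edge of $G$ is longer than $\log L$, and for all $|p|\le1$:
\begin{itemize}
\item[(i)] $\sum_{x\in\omega}\chi_p(x)^2\le L^{d+2-2\kappa}$.
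\item[(ii)] $\sum_{e\in A}j_p(e)^2\le L^{d-2\kappa}$ for every set $A$ of at most $L^{d-1/2}$ pairs of length at most $L^\kappa$.
\item[(iii)] Let $w:\omega\to\R$, and let $W\in C^1$ and $\Gamma$ be functions on $B(0,L/4)$. Suppose $|\nabla W|\le\Gamma$, and $|w(x)-W(y)|\le\Gamma(y)$ whenever $|x-y|\le2\log L$. Then
\[
\Big|\sum_{e\in G}\bar\psi^L_e\,j_p(e)\nabla_ew-a_L\int\psi^L\,p\cdot\nabla W\Big|\le L^{d/2-\kappa}\|\Gamma\|_2 .
\]
\end{itemize}
\end{prop}

\begin{proof}
Let $\ell\asymp L^\tau$ be a power of two, where $\tau>0$ is chosen at the end. In this proof $C$ does not depend on $\tau$, and $A\lesssim B$ means $A\le C\ell^CB$. A \emph{cell} is now a cube of the grid of side $\ell$, and $\langle\cdot\rangle$ is the average over cells. By linearity it suffices to treat a coordinate vector $p$, which we drop from the notation.

\emph{Step 1: coarse-graining.} Let $R_z$ be the least power of two, above a large constant, for which $\mathcal A(z,R_z)$ holds. Call $\omega$ \emph{regular} if all edges have length at most $\log L$, all $R_z\le\ell^{1/10}$, and $\sum_{z\in Q}R_z^{3d}\le C\ell^d$ for each cell $Q$. By Proposition~\ref{conn}, the variables $R_z^{3d}\one\{R_z\le\ell^{1/10}\}$ have bounded mean. Their dependence range is $12\ell^{1/10}$, so Hoeffding's inequality applies on sublattices. Thus irregularity has probability smaller than every power of $L$.

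Suppose $\omega$ is regular. Let $w_Q$ be the average of $w(\pi z)$ over $z\in Q$, and put $e_w(Q)=\ell^{-d}\sum_{e\in G,\,e\subset5Q}(\nabla_ew)^2$. For adjacent cells $Q,Q'$ and points $x,y\in\omega\cap3Q$,
\begin{equation}\label{coarse}
\begin{gathered}
|w_Q-w_{Q'}|\le C\ell\,e_w(Q)^{1/2},\qquad |w(x)-w(y)|\le C\ell^d e_w(Q)^{1/2},\\
\sum_{e\in G:\ e\text{ has an end in }Q}(1+|\xi_e|^2)\le C\ell^d .
\end{gathered}
\end{equation}
The third bound holds because $B(z,4R_z)$ contains at most $CR_z^d$ edges, each of length at most $R_z$. For the second, chaining the events $\mathcal A(z,R_z)$ joins $x$ to $y$ inside $5Q$. For the first, telescoping along lattice lines gives
\[
|w_Q-w_{Q'}|\le\ell^{1-d}\sum_eN_e|\nabla_ew|,\qquad N_e=\#\{z\in3Q:e\subset B(z,4R_z)\}.
\]
Charging $e$ to the $z$ with the largest $R_z$ in this set shows $\sum_eN_e^2\le C\sum_{z\in3Q}R_z^{3d}\le C\ell^d$. Now apply Cauchy--Schwarz.

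The lattice Poincar\'e inequality and \eqref{coarse} give, for a cube $U$ of side $r$ made of cells,
\begin{equation}\label{poin}
\sum_{x\in\omega\cap U}|w(x)-w_U|^2+\sum_{z\in U}|w(\pi z)-w_U|^2\lesssim r^2\sum_{Q\subset U}e_w(Q).
\end{equation}

\emph{Step 2: sparse sets carry little energy.} Lift $G$ periodically to $\R^d$, where $u(x)=p\cdot x+\chi(x)$ is harmonic. We claim that for some $\varepsilon\in(0,1)$, independent of $\tau$, and every set $\mathcal D$ of cells,
\begin{equation}\label{meyers}
\langle\one_{\mathcal D}(1+e_u)\rangle\lesssim\langle\one_{\mathcal D}\rangle^\varepsilon .
\end{equation}
On each cube $P$ of the grid of side $r_0=\ell^{d+1}$, define $H^2=r_0^{-d}\sum_{e\in G,\,o_e\in P}j(e)^2$. Let $U$ be any cube of side $r\ge r_0$. Take a $C/r$-Lipschitz cutoff $\zeta$ equal to $1$ on $4U$ and $0$ outside $5U$. For any constant $b$, testing harmonicity against $\zeta^2(u-b)$ gives
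\[
\sum_e\{\nabla_e(\zeta(u-b))\}^2=\sum_{e=(x,y)}(u(x)-b)(u(y)-b)(\nabla_e\zeta)^2 .
\]
By \eqref{coarse}, with averages over the cells meeting $5U$,
\[
\avg_UH^2\le Cr^{-2}\avg_Q|u_Q-b|^2+C\ell^{2d}r^{-2}\avg_Qe_u(Q).
\]
Put $s=2d/(d+2)$ and $b=\avg_Qu_Q$. The lattice Sobolev--Poincar\'e inequality and \eqref{coarse} bound the first term by $C\{\avg_Qe_u(Q)^{s/2}\}^{2/s}$. Jensen's inequality within each $P$ then yields
\[
\avg_UH^2\le C\big(\avg_{10U}H^s\big)^{2/s}+C\ell^{-2}\avg_{10U}H^2 .
\]
This also holds for $r<r_0$, since $H$ is constant on each $P$.

Gehring's lemma, in the form of \citet[Chapter V, Proposition 1.1]{Gia}, states that such an inequality for all cubes, with a sufficiently small last coefficient, implies
\[
(\avg_UH^{2+\varepsilon'})^{1/(2+\varepsilon')}\le C(\avg_{10U}H^2)^{1/2}.
\]
Here $\varepsilon'>0$ depends only on $d$ and the first coefficient. (The usual dilation factor $2$ is obtained by subdividing $U$.) Take $U$ to be a period. Minimality of $\chi$ gives $\avg H^2\le L^{-d}\sum_e|\xi_e|^2\le C$. Hence $\langle e_u^{1+\varepsilon'/2}\rangle\lesssim1$, and H\"older's inequality proves \eqref{meyers}.

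\emph{Step 3: a variance bound.} Let $g$ be a vector field on the torus and $g_0$ a function on its lattice points. Suppose both are deterministic and bounded by $1$, with $\sum_zg_0(z)=0$. Put
\[
F=L^{-d}\sum_{e\in G}\{g(o_e)\cdot\xi_e\}\,j(e)+L^{-d-1}\sum_zg_0(z)\chi(\pi z).
\]
We claim that $\operatorname{Var}F\lesssim L^{-\varepsilon^2/2}$. Always $|F|\le(L+|\omega|)^C$, so irregular configurations are negligible.

The expression for $F$ is affine in $\chi$. Its linear part vanishes on constants and, by \eqref{poin}, is $\lesssim\langle e_w\rangle^{1/2}$ at $w$. It therefore equals $w\mapsto L^{-d}\sum_{e\in G}\nabla_ev\,\nabla_ew$ for some $v$ with $\langle e_v\rangle\lesssim1$.

Divide the torus into $M\asymp L^{\varepsilon/2}$ congruent dyadic blocks. Resample one block $B$, and mark the new objects by primes. Suppose both configurations are regular. Let $\mathcal D$ be the set of cells that meet an edge of $G\triangle G'$ or contain a $z$ with $\pi z\ne\pi'z$. Neighbor edges and nearest points change only within distance $\ell$ of $B$. By Lemma~\ref{count}, applied to $B^c$, the two MSTs differ in $\lesssim L^{d-1}$ edges outside $B$. Thus
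\begin{equation}\label{few}
\langle\one_{\mathcal D\setminus B}\rangle\lesssim1/L .
\end{equation}

Extend $v$ and $\chi'$ to the torus by their values at the nearest point of $\omega$ and $\omega'$, respectively. This defines $j'$ on all pairs. Let $\hat F$ be the expression $F$ with $\chi'$ in place of $\chi$. Applying \eqref{harm} in both graphs,
\[
F-\hat F=L^{-d}\sum_{e\in G}\nabla_ev\,\{j(e)-j'(e)\}
=L^{-d}\Big(\sum_{e\in G'}-\sum_{e\in G}\Big)\nabla_ev\,j'(e).
\]
Common edges cancel. Likewise $\hat F-F'$ involves only edges of $G\triangle G'$ and points with $\pi z\ne\pi'z$. The second bound of \eqref{coarse}, in each graph, gives
\[
|F-F'|\lesssim\big\langle\one_{\mathcal D}(1+e_v)^{1/2}(1+e'_{u'})^{1/2}\big\rangle .
\]
Split $\mathcal D$ into its parts inside and outside $B$. Cauchy--Schwarz, \eqref{meyers} and \eqref{few} give
\[
|F-F'|^2\lesssim M^{-\varepsilon}\langle\one_B(1+e_v)\rangle+L^{-\varepsilon}.
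\]
The function $v$ does not depend on $B$. Summing over blocks, the Efron--Stein inequality yields $\operatorname{Var}F\lesssim M^{-\varepsilon}+ML^{-\varepsilon}$, which proves the claim.

\emph{Step 4: conclusion.} On each unit cube, let $\mathbf j$ be the sum of $\xi_ej(e)$ over the edges with midpoint in that cube. By translation invariance and the symmetries of the cube, $\mathbb E\chi(\pi z)=0$ and $\mathbb E\mathbf j=a_Lp$ for a scalar $a_L$. By \eqref{harm}, $a_L=L^{-d}\,\mathbb E\sum_ej(e)^2\le C$. The averages $u_Q$ increase by $L$ over one period in direction $p$. So the first bound of \eqref{coarse} gives $\langle e_u^{1/2}\rangle\ge c$, and hence $a_L\ge c$.

Divide the torus into $I^d$ dyadic cubes $U$, where $I^{3d+4}\asymp L^{\varepsilon^2/4}$. For small $\tau$, Step 3 and Chebyshev's inequality show that, with probability at least $1-C/I$, the configuration is regular and
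\begin{equation}\label{avgs}
|\chi_U|\le L/I,\qquad|\avg_U\mathbf j-a_Lp|\le1/I\qquad\text{for all }U .
\end{equation}
Then \eqref{poin} gives $\sum_x\chi(x)^2\lesssim L^{d+2}/I^2$. If $A$ consists of at most $L^{d-1/2}$ pairs of length at most $\ell$, then \eqref{coarse} and \eqref{meyers} give $\sum_Aj^2\lesssim L^{d-\varepsilon/2}$.

For (iii), subtract a constant from $w$ and $W$ so that $\|W\|_2\le CL\|\Gamma\|_2$. The field $V=W\nabla\psi^L$ satisfies $\|V\|_2+L\|\nabla V\|_2\le C\|\Gamma\|_2$. By \eqref{prod} and \eqref{harm}, the sum in (iii) equals $-\sum_e\bar w_e\,j(e)\nabla_e\psi^L$. For $y$ in the unit cube containing $o_e$,
\[
|\bar w_e\nabla_e\psi^L-V(y)\cdot\xi_e|\lesssim\Gamma(y)/L+|W(y)|/L^2 .
\]
So the sum differs from $-\int V\cdot\mathbf j$ by $\lesssim L^{d/2-1}\|\Gamma\|_2$. Next replace $V$ by its average on each $U$. By Poincar\'e's inequality, the bound $\|\mathbf j\|_2\lesssim L^{d/2}$ and \eqref{avgs},
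\[
\Big|\int V\cdot(\mathbf j-a_Lp)\Big|\lesssim L^{d/2}\|\Gamma\|_2/I .
\]
Finally, $-\int V\cdot p=\int\psi^Lp\cdot\nabla W$. All the gains are powers of $L$ that do not depend on $\tau$. Choosing $\tau$ small, and then $\kappa<\tau$ small, completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th1}}\label{sC}

An event is \emph{overwhelming} if it fails with probability at most $\exp(-n^c)$ for some $c>0$. We may work with a Poisson sample of intensity $nf$, because conditioning on its size being $n$ costs a factor $O(\sqrt n)$. All events below depend only on the points and quotas, so the conclusions hold simultaneously for every $\beta$-accurate $D$.

Put $h=n^{-1/d}$ and $h_z=\{nf(z)\}^{-1/d}$. We use a new small parameter $\tau$, and now $A\lesssim B$ means $A\le Cn^{C\tau}B$. The constants $C$, and the exponents in error terms $n^{-c}$, do not depend on $\tau$. We choose $\tau$ last, so small that each bound $\lesssim n^{-c}$ is still a negative power of $n$. Write
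\[
\|w\|_0^2=\frac1n\sum_iw_i^2,\qquad \En(u,w)=h^{d-2}\sum_{e\in G_n}\nabla_eu\,\nabla_ew,\qquad \En(w)=\En(w,w).
\]
Then $\En(u,w)=\langle\hat\Delta u,w\rangle_m$.

\emph{Step 1: charts.} Put $\gamma=\min(\beta,1/d)/(10d)$, and let $S\le4n^\gamma$ be at least a positive power of $n$. Using a measurable choice of orthonormal frames, pull the sample back through $v\mapsto\exp_z(h_zv)$, $v\in[-S/2,S/2)^d$. The resulting process has intensity $1+O(Sh)$. Its law is thus within $CS^{d+1}h\le S^{-d}$ of the unit-intensity law in total variation.

Call the chart \emph{generic} if the Euclidean lengths of distinct pairs differ by more than $S^{-5d}$. By Mecke's formula this fails with probability at most $CS^{-d}$. In the chart, $D/h_z$ differs from Euclidean distance by $O(n^{-\beta}+S^2h)=o(S^{-5d})$. So in a generic chart the two induce the same order on pairs. Points outside the chart are at rescaled dissimilarity at least $S/7$ from $B(0,S/3)$. Consequently, every pair of length at most $S/10$ that is certified in $B(0,S/3)$ is an edge of $G_n$, and it is an MST edge if it is cut-certified.

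\emph{Step 2: three overwhelming events.}
\begin{itemize}
\item[(M1)] Every ball of radius $h$ has at most $n^\tau$ sample points. Every ball of radius $n^{\tau/3}h$ has more than $\bar k$. Every edge has geodesic length at most $n^{\tau/2}h$.
\item[(M2)] For every $y\in\M$, the sample points in $B(y,n^\tau h)$ are joined by paths of $G_n$ inside $B(y,n^{3\tau}h)$.
\item[(M3)] $|n^{-1}\sum_im_iH(X_i)-\int H\rho|\le n^{-c}\|H\|_{C^1}$ for every $H\in C^1(\M)$.
\end{itemize}
The first two claims of (M1) are Poisson tail bounds. They imply that neighbor edges have length at most $Cn^{\tau/3}h$, and that the pairs of at most that length form a connected graph. This bounds the MST edges as well. In particular, the degrees and the masses $m_i$ are $\lesssim1$.

For (M2), put $R=n^\tau$ and $S=100R$. Around each point of an $h$-net, consider the geodesic spheres of radii $C_2iRh$, $1\le i\le R$. Take $C_2$ so large that charts centered on different spheres are disjoint. On each sphere choose a $cRh$-net of at most $CR^{d-1}$ points, with $c$ small. By Proposition~\ref{conn} and Step 1, with probability at least $1/2$ all the charts at these points are generic and satisfy $\mathcal A(0,R)$. By independence, some sphere has this property except with probability $2^{-\lfloor R\rfloor}$.

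The sphere is connected, so all sample points within $cRh$ of it are joined by paths staying within $CRh$ of it. Since $G_n$ is connected and its edges are short, every sample point inside the sphere reaches this layer before leaving the sphere. A union bound over the $h$-net proves (M2).

For (M3), replace $r_i$ by the geodesic nearest-neighbor distance, truncated at $n^\tau h$. On (M1) this changes $m_i$ by $\lesssim n^{-c}$. The Poisson void probability shows that the modified mass of a point at $x$ has mean $f(x)^{-2\alpha/d}+O(n^{-c})$. Group the points into pieces of diameter $n^\tau h$, and cap the count in each piece at the bound given by (M1). The resulting sums are bounded and have a dependency graph of bounded degree. By Hoeffding's inequality, the mass of any fixed Borel set $U$ is $\int_U\rho+O(n^{-c})$ with overwhelming probability. Apply this to a partition of $\M$ into sets of diameter $n^{-c''}$, with $c''$ much smaller than $c$.

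\emph{Step 3: interpolation.} Let $(\theta_z)$ be a smooth partition of unity subordinate to the balls of radius $2h$ around an $h$-net, with $|\nabla\theta_z|\le C/h$. For a vector $w$, let $i(z)$ index the sample point nearest to $z$, and put
\[
W=\sum_z\theta_zw_{i(z)},\qquad\Gamma_w(y)=h^{-1}\max\{|w_i-w_j|:X_i,X_j\in B(y,n^\tau h)\}.
\]
By (M1) and (M2),
\begin{equation}\label{interp}
|\nabla W|\le C\Gamma_w,\quad|w_i-W(y)|\le h\Gamma_w(y)\ \text{ for }X_i\in B(y,n^\tau h),\quad\|\Gamma_w\|_2^2\lesssim\En(w).
\end{equation}
Averaging over $y\in B(X_i,h)$ gives, for $H\in C^1(\M)$,
\begin{equation}\label{sample}
\|w-H\|_0\lesssim\|W-H\|_2+h\En(w)^{1/2}+h\|\nabla H\|_\infty .
\end{equation}
We use Weyl's law and the elliptic bound $\|\Phi_l\|_{C^2}\le Cl^C$. Let $P_N$ be the $L^2(\rho)$ projection onto $\mathcal V_N=\operatorname{span}(\Phi_1,\dots,\Phi_N)$. Fix a power $N_0$ of $n$ so small that $hN_0^C\le N_0^{-1}$ and that, by (M3), the two inner products on $\mathcal V_{N_0}$ agree up to a relative error $n^{-c}$. Taking $H=P_NW$ in \eqref{sample} gives
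\begin{equation}\label{compact}
\|w-P_NW\|_0\lesssim N^{-1/d}\En(w)^{1/2}\qquad(N\le N_0).
\end{equation}
Comparing both $w$ and $W$ with $P_{N_0}W$, we obtain for $l\le N_0$
\begin{equation}\label{mass}
\begin{gathered}
\|w\|_0\lesssim\|w\|_m+n^{-c}\En(w)^{1/2},\\
\Big|\int\Phi_lW\rho-\langle\Phi_l,w\rangle_m\Big|\lesssim n^{-c}\{\|w\|_m+\En(w)^{1/2}\}.
\end{gathered}
\end{equation}
Finally, suppose $w$ is supported on $sn\ge1$ vertices, with $s\le n^{-c}$. Then $W$ is supported on a set of volume $\lesssim s$. The Faber--Krahn inequality on $\M$ and \eqref{sample} give
\begin{equation}\label{FK}
\|w\|_0\lesssim s^{1/d}\En(w)^{1/2}.
\end{equation}

\emph{Step 4: corrected test functions.} Let $L\in[n^\gamma,4n^\gamma]$ be a power of two. We claim that, on an overwhelming event, for each $\Phi$ with $\|\Phi\|_{C^2}\le1$ there is a vector $u$ such that $\|u-\Phi\|_0\lesssim Lh$ and, for all $w$,
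\begin{equation}\label{twoscale}
\Big|\En(u,w)-a_L\int f^{1-2/d}\,\nabla\Phi\cdot\nabla W\Big|\lesssim L^{-\kappa/2}\En(w)^{1/2}.
\end{equation}
Call $z$ \emph{good} if its chart of side $L$ is generic and, regarded as a torus with graph $G^z$, satisfies Proposition~\ref{cell}. Each $z$ is bad with probability at most $CL^{-\kappa}$, and the dependence range is $CLh$. By Hoeffding's inequality, the bad set has volume at most $CL^{-\kappa}$ with overwhelming probability.

Let $\psi_z$ equal $(Lh_z)^{-d}\psi^L$ in the chart at $z$. Then $\int\psi_z(x)\,dz=1+O(Lh)$ for all $x$. For good $z$ take $p=\nabla\Phi(z)$, $\chi_z=h_z\chi_p$ and $j_z=h_zj_p$, and define
\[
u=\Phi+\int_{\rm good}\psi_z\chi_z\,dz .
\]
Proposition~\ref{cell}(i) and Cauchy--Schwarz give $\|u-\Phi\|_0\lesssim Lh$. By \eqref{prod} and Taylor's formula, for an edge $e$ of length $|e|$,
\[
\nabla_eu=\int_{\rm good}\bar\psi_{z,e}\,j_z(e)\,dz+\int_{\rm good}\bar\chi_{z,e}\nabla_e\psi_z\,dz+\nabla_e\Phi\int_{\rm bad}\bar\psi_{z,e}\,dz+O(Lh|e|).
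\]
Measure the last three terms in the norm $\{h^{d-2}\sum_e(\cdot)^2\}^{1/2}$. The first of them is $\lesssim L^{-\kappa}$, by Proposition~\ref{cell}(i) and $|\nabla_e\psi_z|\lesssim(Lh)^{-d}/L$. The second is $\lesssim L^{-\kappa/2}$, by the bound on the bad volume. The third is $\lesssim Lh$.

It remains to pair the main term with $\nabla_ew$. Fix a good $z$, and consider the edges with $\bar\psi_{z,e}\ne0$. Among these, $G_n$ and $G^z$ have the same neighbor edges. Both MSTs contain every pair cut-certified in $B(0,L/3)$. By Lemma~\ref{count} and (M1), the two graphs therefore differ in $\lesssim L^{d-1}$ such edges, all of chart length at most $L^\kappa$. Proposition~\ref{cell}(ii) and Cauchy--Schwarz allow us to replace $G_n$ by $G^z$. By \eqref{interp}, Proposition~\ref{cell}(iii) then applies with $\Gamma=Ch\Gamma_w$. Since $h^{d-2}h_z^{2-d}=f(z)^{1-2/d}$, rescaling gives
\[
\Big|h^{d-2}\sum_{e\in G_n}\bar\psi_{z,e}\,j_z(e)\nabla_ew-a_L\int\psi_zf^{1-2/d}\,\nabla\Phi\cdot\nabla W\Big|
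\lesssim(L^{-\kappa}+Lh)\big(\avg_{B(z,CLh)}\Gamma_w^2\big)^{1/2}.
\]
Integrate over good $z$. Restoring the bad $z$ in the continuum term costs at most $CL^{-\kappa/2}\|\nabla W\|_2$. This proves \eqref{twoscale}.

\emph{Step 5: eigenvalues and mean-square convergence.} Put $\mathsf K=(1+\hat\Delta)^{-1}$ and $\mu_l=(1+a_L\lambda_l)^{-1}$. Apply Step 4 to $\Phi_l$, $l\le N\le N_0$, and call the corrected vector $u_l$. With \eqref{mass} we get
\[
\big|\En(u_l,w)+\langle u_l,w\rangle_m-\mu_l^{-1}\langle\Phi_l,w\rangle_m\big|\lesssim N^Cn^{-c}\{\|w\|_m+\En(w)^{1/2}\}.
\]
Taking $w=u_l-\mu_l^{-1}\mathsf K\Phi_l$ shows that $\|\mathsf K\Phi_l-\mu_l\Phi_l\|_m\lesssim N^Cn^{-c}$.

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_m$-orthogonal projection onto the restriction of $\mathcal V_N$ to the sample. Since $\En(\mathsf Kw)\le\|w\|_m^2$, self-adjointness and \eqref{compact} give
\[
\|\mathsf K(1-\Pi)\|=\|(1-\Pi)\mathsf K\|\lesssim N^{-1/d}.
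\]
Orthonormalizing the restricted $\Phi_l$ changes each by at most $N^Cn^{-c}$; call the results $\Phi_l^\circ$. With $N$ a small enough power of $n$, we conclude that for some $c_1>0$,
\[
\Big\|\mathsf K-\sum_{l\le N}\mu_l\,\Phi_l^\circ\otimes\Phi_l^\circ\Big\|\le n^{-c_1}.
\]
Let $j$ be at most a much smaller power of $n$. Weyl's perturbation inequality gives $|\hat\lambda_j-a_L\lambda_j|\le Cj^Cn^{-c_1}$. Moreover, $v_j$ is within $n^{-c_1/2}$ of the span of those $\Phi_l^\circ$ with $|\mu_l-(1+\hat\lambda_j)^{-1}|\le n^{-c_1/2}$. These $l$ satisfy $|\lambda_l-\lambda_j|\le Cj^Cn^{-c_1/2}$. After normalization and an application of \eqref{mass}, we obtain a function $\tilde\Phi_j$ of the required form with
\[
\|\tilde\Phi_j\|_{C^1}\le Cj^C,\qquad\|v_j-\tilde\Phi_j\|_0\le n^{-c_2}
\]
for some $c_2>0$.

\emph{Step 6: uniform convergence.} We use Stampacchia's truncation argument. Let $w_t=(v_j-\tilde\Phi_j-t)_+$, and let $ns(t)$ be the size of its support. At $t_0=n^{-c_2/2}$ we have $s(t_0)\le n^{-c_2}$. Put $B=\hat\lambda_j\|v_j\|_\infty+\|\nabla\tilde\Phi_j\|_\infty$. For $t\ge t_0$, (M1) and \eqref{FK} give
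\[
\En(w_t)\le\En(v_j-\tilde\Phi_j,w_t)=\hat\lambda_j\langle v_j,w_t\rangle_m-\En(\tilde\Phi_j,w_t)\lesssim Bs(t)^{1/2}\En(w_t)^{1/2}.
\]
By \eqref{FK} again, $\|w_t\|_0\lesssim Bs(t)^{1/2+1/d}$. By Chebyshev's inequality, raising $t$ by an amount $\lesssim Bs(t)^{1/d}$ at least halves $s(t)$. Sum these increments until the support is empty, and repeat with the opposite sign. This gives
\[
\|v_j-\tilde\Phi_j\|_\infty\lesssim t_0+Bn^{-c_2/d}.
\]
Now $B\le Cj^C(1+\|v_j-\tilde\Phi_j\|_\infty)$. For $j$ at most a small enough power of $n$, the last term can be absorbed, and $\|v_j-\tilde\Phi_j\|_\infty\le n^{-c}$.

\emph{Step 7: the constant.} We have proved the theorem with $a_L$ in place of $a$, for every power of two $L\in[n^\gamma,4n^\gamma]$. Apply it to the uniform distribution on a round sphere, with $\alpha=0$, $\beta=1$ and exact distances. For $n=\lfloor L^{1/\gamma}\rfloor$, both $a_L\lambda_2$ and $a_{2L}\lambda_2$ approximate the same number $\hat\lambda_2$ with positive probability. Hence $|a_L-a_{2L}|\le CL^{-c}$. So $a_L$ converges at a polynomial rate to a limit $a\in(0,\infty)$ that depends only on $d$ and $k$. \qed

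\section{Proofs of Theorems~\ref{th2}--\ref{th4}}\label{sD}

\begin{proof}[Proof of Theorem~\ref{th2}]
The bounds on the masses in (M1) and (M3) do not involve the graph. By Borel--Cantelli they hold almost surely for all large $n$. Suppose a sequence as in the statement exists. Passing to a subsequence, we may assume that $v_j-\Phi_j\to0$ uniformly on the sample for every $j$, where $(\Phi_j)$ is some orthonormal eigenbasis.

Let $o$ be a centroid of the tree for the masses $m_i$. Some union $A_n$ of the branches at $o$ carries between $1/4$ and $3/4$ of the total mass. Along a further subsequence, $X_o\to x_0$ and $n^{-1}\sum_{i\in A_n}m_i\delta_{X_i}$ converges weakly to $\theta\rho\,dx$. Here $0\le\theta\le1$, and $\theta$ is neither almost everywhere $0$ nor almost everywhere $1$.

Let $\Phi$ be a finite combination of eigenfunctions with $\Phi(x_0)=0$. Take the same combination of the $v_j$ and subtract its value at $o$. This gives vectors $u_n$ of bounded energy with $u_n(o)=0$ and $u_n-\Phi\to0$ uniformly. Every edge leaving $A_n$ ends at $o$, so $u_n\one_{A_n}$ also has bounded energy. Its coefficient on $v_j$ converges to $\int\theta\Phi\Phi_j\rho$, and Fatou's lemma gives $\theta\Phi\in H^1(\M)$. The energy bound also controls the tails of these coefficients uniformly. Hence
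\[
\int\theta^2\Phi^2\rho=\lim\|u_n\one_{A_n}\|_m^2=\int\theta\Phi^2\rho .
\]
Eigenfunctions separate points, so $\Phi$ can be chosen nonzero at any given point other than $x_0$. Thus $\theta$ is $\{0,1\}$-valued and locally in $H^1$ on $\M\setminus\{x_0\}$. This set is connected because $d\ge2$, so $\theta$ is constant. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Let $p_t$ be the heat kernel of $\Delta_\alpha$ with respect to $\rho$. By Weyl's law there is $N_1\in[N,2N]$ with $\lambda_{N_1+1}-\lambda_{N_1}\ge1/N$. For small $c'$, the functions $\tilde\Phi_l$, $l\le N_1$, of Theorem~\ref{th1} lie in $\mathcal V_{N_1}$. By (M3) their Gram matrix is within $N^Cn^{-c}$ of the identity. Also $e^{-t\hat\lambda_l}\tilde\Phi_l$ is within $Cn^{-c}$ of $e^{-at\Delta_\alpha}\tilde\Phi_l$ in $L^2(\rho)$. Terms with $l>N$ are negligible since $t\lambda_N\asymp N^{1/d}$. Therefore, uniformly in $i$ and $j$,
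\[
\Psi_i\cdot\Psi_j=p_{at}(X_i,X_j)+O(N^Cn^{-c}+N^{-1}).
\]
The short-time expansion of the heat kernel \citep[Theorem 2.30]{BGV} states that
\[
p_t(x,y)=(4\pi t)^{-d/2}\big\{u_0(x,y)e^{-d_\alpha(x,y)^2/(4t)}+O(t)\big\}
\]
uniformly, with $u_0$ smooth and positive on the diagonal. Put $\tilde d=a^{-1/2}d_\alpha$. It follows that
\[
q_{ij}=\exp\{-\tilde d(X_i,X_j)^2/(4t)\}+O(\sqrt t).
\]
Each link thus has length $\tilde d\,\{1+O(\sqrt t)\}$, and the triangle inequality gives $\hat d\ge\tilde d-C\sqrt t$.

Conversely, all pairs with $\tilde d/\sqrt t\in[1.2,2.2]$ are linked. Cut a minimizing geodesic of length at least $10\sqrt t$ into equal pieces of length between $1.5\sqrt t$ and $2\sqrt t$. By (M1), each division point has a sample point within distance $t$. This gives $\hat d\le\tilde d+C\sqrt t$. Closer pairs can be joined through a sample point at distance about $30\sqrt t$. Since $t$ is a negative power of $n$, the theorem follows.
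\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
Since $Jb\to\infty$, the local linear design matrices are uniformly nondegenerate and the ridge is inactive. The smoother reproduces linear functions. Its weights are $O(1/(Jb))$ and are supported on $O(Jb)$ design points. Hence its bias is $O(b^2)$, and its stochastic part $Z_i$ satisfies $\mathbb E\exp\{cJbZ_i(s)^2\}\le2$ for each $s\in[0,1]$. By Jensen's inequality the same bound holds with $\|Z_i\|_{L^2}^2$ in place of $Z_i(s)^2$. With overwhelming probability, therefore,
\[
\max_i\|\hat X_i-X_i\|_{L^2}\le CJ^{-2/5}n^{\beta/2}\le n^{-1/d-\beta}/2 .
\]
So $D$ is $\beta$-accurate, and Theorems~\ref{th1} and~\ref{th3} apply.

Choose $r>0$ such that $|\eta(x)-\eta(y)|\le\epsilon_0/2$ whenever $\tilde d(x,y)\le3r$. Except with probability $e^{-cn_\ell}$, at least $K$ labeled points lie within $\tilde d$-distance $r$ of $X_i$. On the event of Theorem~\ref{th3}, all $K$ selected neighbors then lie within $3r$. If $X_i\in\mathcal U$, their values of $\eta$ are on the same side of $1/2$ as $\eta(X_i)$, with margin $\epsilon_0/2$. Their voting weights are at most $C/K$. Given the curves, errors and quotas, the labels are independent. Hoeffding's inequality bounds the probability of a wrong vote by $e^{-cK}$.
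\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Aizenman and Grimmett(1991)]{AG} Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.} 63.
\bibitem[Aldous(2009)]{Aldous} Aldous, D. (2009). Which connected spatial networks on random points have linear route-lengths? arXiv:0911.5296.
\bibitem[Aldous and Steele(1992)]{AS} Aldous, D. and Steele, J. M. (1992). Asymptotics for Euclidean minimal spanning trees on random points. \emph{Probab. Theory Related Fields} 92.
\bibitem[Alexander(1995)]{Alex} Alexander, K. S. (1995). Percolation and minimal spanning forests in infinite graphs. \emph{Ann. Probab.} 23.
\bibitem[Armstrong and Dario(2018)]{AD} Armstrong, S. and Dario, P. (2018). Elliptic regularity and quantitative homogenization on percolation clusters. \emph{Comm. Pure Appl. Math.} 71.
\bibitem[Armstrong and Venkatraman(2025)]{AV} Armstrong, S. and Venkatraman, R. (2025). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. \emph{Found. Comput. Math.}
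\bibitem[Belkin and Niyogi(2004)]{BN} Belkin, M. and Niyogi, P. (2004). Semi-supervised learning on Riemannian manifolds. \emph{Mach. Learn.} 56.
\bibitem[Berline et~al.(1992)]{BGV} Berline, N., Getzler, E. and Vergne, M. (1992). \emph{Heat Kernels and Dirac Operators}. Springer.
\bibitem[Calder and Garc\'ia Trillos(2022)]{CG} Calder, J. and Garc\'ia Trillos, N. (2022). Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Appl. Comput. Harmon. Anal.} 60.
\bibitem[Calder et~al.(2022)]{CGL} Calder, J., Garc\'ia Trillos, N. and Lewicka, M. (2022). Lipschitz regularity of graph Laplacians on random data clouds. \emph{SIAM J. Math. Anal.} 54.
\bibitem[Coifman and Lafon(2006)]{CL} Coifman, R. and Lafon, S. (2006). Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21.
\bibitem[Dubin et~al.(2026)]{DGM} Dubin, K., Gorski, C. and Michelen, M. (2026). The geometry of the giant component of random geometric graphs. arXiv:2606.01627.
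\bibitem[Dunson et~al.(2021)]{DWW} Dunson, D., Wu, H.-T. and Wu, N. (2021). Spectral convergence of graph Laplacian and heat kernel reconstruction in $L^\infty$ from random samples. \emph{Appl. Comput. Harmon. Anal.} 55.
\bibitem[Franceschetti et~al.(2011)]{FPR} Franceschetti, M., Penrose, M. and Rosoman, T. (2011). Strict inequalities of critical values in continuum percolation. \emph{J. Stat. Phys.} 142.
\bibitem[Garc\'ia Trillos et~al.(2024)]{GLMM} Garc\'ia Trillos, N., Little, A., McKenzie, D. and Murphy, J. (2024). Fermat distances: metric approximation, spectral convergence, and clustering algorithms. \emph{J. Mach. Learn. Res.} 25.
\bibitem[Giaquinta(1983)]{Gia} Giaquinta, M. (1983). \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}. Princeton University Press.
\bibitem[Gloria and Otto(2011)]{GO} Gloria, A. and Otto, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Ann. Probab.} 39.
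\bibitem[Grimmett(1999)]{Gri} Grimmett, G. (1999). \emph{Percolation}, 2nd ed. Springer.
\bibitem[Groisman et~al.(2022)]{GJS} Groisman, P., Jonckheere, M. and Sapienza, F. (2022). Nonhomogeneous Euclidean first-passage percolation and distance learning. \emph{Bernoulli} 28.
\bibitem[H\"aggstr\"om and Meester(1996)]{HM} H\"aggstr\"om, O. and Meester, R. (1996). Nearest neighbor and hard sphere models in continuum percolation. \emph{Random Structures Algorithms} 9.
\bibitem[Little et~al.(2022)]{LMM} Little, A., McKenzie, D. and Murphy, J. (2022). Balancing geometry and density: path distances on high-dimensional data. \emph{SIAM J. Math. Data Sci.} 4.
\bibitem[Naddaf and Spencer(1998)]{NS} Naddaf, A. and Spencer, T. (1998). Estimates on the variance of some homogenization problems. Preprint.
\bibitem[Penrose(2003)]{Pen} Penrose, M. (2003). \emph{Random Geometric Graphs}. Oxford University Press.
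\bibitem[Tan et~al.(2026)]{TJZ} Tan, R., Jian, M. and Zang, Y. (2026). Semi-supervised classification for noisy functional data with application to astronomical spectra. arXiv:2603.29215.
\bibitem[Tan and Zang(2026)]{TZ} Tan, R. and Zang, Y. (2026). High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573.
\bibitem[Ting et~al.(2011)]{THJ} Ting, D., Huang, L. and Jordan, M. (2011). An analysis of the convergence of graph Laplacians. arXiv:1101.5435.
\bibitem[Zuyev(1999)]{Zuy} Zuyev, S. (1999). Stopping sets: Gamma-type results and hitting properties. \emph{Adv. Appl. Probab.} 31.
\end{thebibliography}
\end{document}
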